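\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\CondG}{CondG}
\DeclareMathOperator{\adj}{adj}

\begin{document}
\title{The complexity of constrained nonlinear systems\\ under a majorant condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the cost of solving a convex-constrained system of $n$ nonlinear equations when a majorant condition holds at a solution lying within distance $r$ of the starting point. Let $\nu$ be the radius up to which the condition makes the Jacobian invertible. For $r<\nu$, a damped Newton conditional gradient method converges superlinearly, at a rate independent of $n$. For $r>\nu$, every method that evaluates the system at feasible points needs at least $\frac12(r/\nu)^{n-1}$ evaluations, and restarting the damped method attains this exponential rate. We then prove a dichotomy for all methods, feasible or not, under a general local affine invariant condition on the Jacobian. The cost jumps from dimension-free to exponential at the radius of starlikeness of the planar maps satisfying the condition. Finally, we show that staying feasible can be exponentially expensive even for a well-conditioned diffeomorphism on a cube.
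\end{abstract}

\noindent{\bf Keywords:} constrained nonlinear systems; Newton method; conditional gradient method; majorant condition; oracle complexity; starlike maps.

\section{Introduction}\label{sec:int}

The subject of this paper is the constrained system
\begin{equation}\label{eq:p}
F(x)=0,\qquad x\in C,
\end{equation}
where $C\subset\R^n$ is convex and compact and $F$ is a continuously differentiable map from a neighborhood of $C$ to $\R^n$. Methods for \eqref{eq:p} usually keep their iterates in $C$, since the model may have no meaning elsewhere; see, for example, \cite{BMM}. Gon\c calves and Melo \cite{GM} do so by following each Newton step with an inexact projection, computed by the conditional gradient (CondG) method. Their scheme was extended to Newton-like steps in \cite{GO}.

The analysis in \cite{GM} belongs to a long line of work on the largest ball around a solution $x_*$ from which an iteration converges. If $F'(x_*)^{-1}F'$ is $K$-Lipschitz, the sharp radius for Newton's method is $2/(3K)$ \cite{Rh,TW79}. There are counterparts for analytic maps \cite{S86} and under majorant conditions \cite{Fe,Wa}, and radii for iterations with higher derivatives are studied in \cite{TW80}. With relative projection tolerance $\lambda^2/2$, $0\le\lambda<1$, the Lipschitz radius obtained in \cite{GM} is $2(1-\lambda)/((3-\lambda)K)$. Each of these radii describes a particular iteration. They leave open from how far the \emph{problem} can be solved efficiently, and what it costs to start farther away.

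We answer both questions. Suppose that $\|x_0-x_*\|<r$, and let $\nu$ be the zero of the derivative of the majorant function, so that $\nu=1/K$ in the Lipschitz case.
\begin{itemize}
\item[(i)] For $r<\nu$, an explicitly damped Newton-CondG method converges for every bounded sequence of tolerances, at a rate independent of $n$ (Theorem~\ref{th:conv}). For $r>\nu$, the least number of evaluations needed by a feasible method is $(r/\nu)^{n+o(n)}$ (Theorem~\ref{th:main}). For the usual majorant functions it is $(r/\nu)^n$ up to a factor polynomial in $n$. Thus restarting the damped method is essentially optimal.
\item[(ii)] A sharp threshold exists for a whole family of local conditions on $F'$, which includes the Lipschitz, H\"older, radial and center conditions and their combinations. Below the threshold, $O(\log\log(1/\varepsilon))$ steps along the Newton line give accuracy $\varepsilon$ in every dimension. Above it, every method, feasible or not, needs $e^{cn}$ evaluations. The threshold is the radius of starlikeness of a class of planar maps (Theorem~\ref{th:dich}).
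\item[(iii)] For some diffeomorphisms of $\R^n$ whose Jacobians have condition number below $10$, with $C$ a cube, feasible methods need $e^{cn}$ evaluations, while the unconstrained damped Newton method needs $O(\log\log(1/\varepsilon))$ (Theorem~\ref{th:price}).
\end{itemize}

Exponential lower bounds are known for zeros and fixed points of maps that are merely Lipschitz \cite{HPV,Si}. Recent lower bounds for nondegenerate systems \cite{YG} and for fixed point problems with higher derivatives \cite{JR} concern classes that admit dimension-free methods. We know of no earlier result that locates the passage between these two regimes under the hypotheses of local Newton theory.

Several of our tools are classical. Damping is treated at length in \cite{De}, and it has been combined with CondG for convex minimization in \cite{LCT,TT}. The orientation of the Newton direction by the Jacobian determinant comes from Branin \cite{Br} and Smale \cite{S76}. Hiding a solution in a random region is a standard device \cite{NY}. Starlikeness of nonanalytic planar maps was studied by Mocanu \cite{Mo}, and our sufficient conditions for it are real analogues of those of Alexander \cite{Al} and MacGregor \cite{Mac}. The point specific to our lower bounds is that, once the Newton line can be orthogonal to $x_0-x_*$, the unknown matrix $F'(x_*)$ can absorb all information about the direction of $x_*$.

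Section~\ref{sec:pre} studies a scalar sequence, which Section~\ref{sec:method} uses to define and analyze the damped method. The complexity of \eqref{eq:p} is determined in Section~\ref{sec:comp}, and special cases are given in Section~\ref{sec:spec}. Section~\ref{sec:gen} proves (ii) and (iii).

\vspace{2mm}
\noindent{\bf Notation and basic assumptions:} Throughout, $n\ge2$, $x_*\in C$, $F(x_*)=0$ and $F'(x_*)$ is nonsingular. The \emph{normalization} of $F$ is
\[
G(d):=F'(x_*)^{-1}F(x_*+d).
\]
It satisfies $G(0)=0$ and $G'(0)=I$, and any $C^1$ map with these two properties is called \emph{normalized}. We use the Euclidean norm and the induced operator norms. The open ball is $B(x,r)$, the coordinate vectors are $e_1,\dots,e_n$, and $\adj J$ is the adjugate of $J$. Bounds of the form $O(\log\log(1/\varepsilon))$ refer to $\varepsilon\downarrow0$ and are uniform in $n$, $F$ and $C$.

\section{Preliminary results}\label{sec:pre}

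This section introduces the scalar sequence that will supply the stepsizes. Let $R\in(0,\infty]$ and let $f:[0,R)\to\R$ be a continuously differentiable function such that
\begin{itemize}
\item[{\bf h1.}] $f(0)=0$ and $f'(0)=-1$;
\item[{\bf h2.}] $f'$ is strictly increasing.
\end{itemize}
Put $\nu:=\sup\{t\in[0,R):f'(t)<0\}$ and, for $t\in(0,\nu)$,
\begin{equation}\label{eq:q}
q(t):=1-\frac{tf'(t)}{f(t)},\qquad Q(t):=\sup_{0<\tau\le t}q(\tau).
\end{equation}

\begin{proposition}\label{pr:q}
For $t\in(0,\nu)$ we have $f(t)<0$ and $0<q(t)\le Q(t)\le1+f'(t)<1$. In particular, $Q(t)\to0$ as $t\downarrow0$.
\end{proposition}
\begin{proof}
Since $f(t)/t$ is the mean of $f'$ over $[0,t]$, we have $-1<f(t)/t<f'(t)<0$. Hence $|f'(t)|<tf'(t)/f(t)<1$, that is, $0<q(t)<1+f'(t)$. The rest follows from {\bf h1} and {\bf h2}.
\end{proof}

Given $t_0\in(0,\nu)$ and $\{\theta_k\}\subset(0,\bar\theta]$, where $\bar\theta<\infty$, define
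\begin{equation}\label{eq:tk}
\alpha_k:=\frac{1-Q(t_k)^2}{1+2\theta_k},\qquad t_{k+1}:=\sqrt{1-\alpha_k}\;t_k .
\end{equation}

\begin{corollary}\label{cr:tk}
The following statements hold:
\begin{itemize}
\item[a)] $\{t_k\}$ decreases to $0$, and $t_{k+1}/t_k\le\sqrt{Q(t_k)^2+2\theta_k}$;
\item[b)] if $\nu<R$, $f''(\nu)$ exists and is positive, and $0<\varepsilon\le\nu$, then $t_k\le\varepsilon$ after
\[
O\Big(1+\log\frac{\nu}{\nu-t_0}+\log\frac\nu\varepsilon\Big)
\]
steps, where the constant depends only on $f$ and $\bar\theta$.
\end{itemize}
\end{corollary}
\begin{proof}
(a) By Proposition~\ref{pr:q}, $|f'(t_k)|/(1+2\bar\theta)\le\alpha_k<1$. Therefore
\begin{equation}\label{eq:dec}
0<t_{k+1}\le\Big(1-\frac{|f'(t_k)|}{2+4\bar\theta}\Big)t_k .
\end{equation}
As $|f'(t_k)|\ge|f'(t_0)|>0$, the sequence tends to $0$. Also $1-\alpha_k=(Q(t_k)^2+2\theta_k)/(1+2\theta_k)$, which gives the bound on the ratio.

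(b) Here $f'(\nu)=0$, and $|f'(t)|/(\nu-t)$ is bounded away from zero on $[0,\nu)$. So \eqref{eq:dec} gives $t_{k+1}\le t_k-ct_k(\nu-t_k)$ for some $c>0$. While $t_k\ge\nu/2$, each step multiplies $\nu-t_k$ by at least $1+c\nu/2$. Afterwards, each step multiplies $t_k$ by at most $1-c\nu/2$.
\end{proof}

\section{The method and its convergence analysis}\label{sec:method}

We now add a stepsize to the method of \cite{GM} and show that it then converges from every feasible point of $B(x_*,\nu)$.

\subsection{The damped Newton-CondG method}

For $y\in\R^n$, $x\in C$ and $\mu>0$, the procedure $\CondG(y,x,\mu)$ of \cite{GM} applies the conditional gradient method with exact line search to $\frac12\|\cdot-y\|^2$, starting at $x$. It returns the first iterate $z\in C$ such that
\[
\langle z-y,u-z\rangle\ge-\mu\qquad\forall u\in C.
\]
This takes finitely many linear minimizations over $C$ \cite{Ja}. Expanding $\|(y-z)+(z-x_*)\|^2$ and taking $u=x_*$, we obtain
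\begin{equation}\label{eq:condg}
\|\CondG(y,x,\mu)-x_*\|^2\le\|y-x_*\|^2+2\mu .
\end{equation}

\medskip\hrule\medskip
\noindent{\bf Damped Newton-CondG method}
\medskip\hrule
\begin{description}
\item[Step 0.] Take $x_0\in C$, $t_0\in(0,\nu)$ and $\{\theta_k\}\subset(0,\bar\theta]$. Set $k=0$.
\item[Step 1.] If $F(x_k)=0$, {\bf stop}. Otherwise solve $F'(x_k)s_k=-F(x_k)$.
\item[Step 2.] Compute $\alpha_k$ and $t_{k+1}$ by \eqref{eq:tk}, and set
\[
x_{k+1}=\CondG\big(x_k+\alpha_ks_k,\;x_k,\;\theta_k\|\alpha_ks_k\|^2\big).
\]
\item[Step 3.] Increase $k$ by one and return to Step 1.
\end{description}
\hrule\medskip

The number $t_0$ is meant to be an upper bound for $\|x_0-x_*\|$. Unlike the undamped method, this one uses $t_0$ and $f$ as input.

\subsection{Convergence of the damped method}

The majorant condition of \cite{Fe,GM}, written for the normalization, is
\begin{equation}\label{eq:maj}
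\|G'(d)-G'(\tau d)\|\le f'(\|d\|)-f'(\tau\|d\|)\qquad\forall\tau\in[0,1].
\end{equation}
For the convergence analysis we need it only at feasible points:
\begin{itemize}
\item[{\bf A1.}] inequality \eqref{eq:maj} holds whenever $x_*+d\in C$ and $\|d\|<\nu$.
\end{itemize}
The next lemma compares the error after a Newton step with the length of the step, instead of with the previous error.

\begin{lemma}\label{l:key}
Assume {\bf A1}, and let $x\in C$ satisfy $0<t:=\|x-x_*\|<\nu$. Then $F'(x)$ is nonsingular, and $s=-F'(x)^{-1}F(x)$ satisfies
\[
\|x+s-x_*\|\le q(t)\|s\|.
\]
\end{lemma}
\begin{proof}
Put $d=x-x_*$ and $M=\int_0^1G'(\tau d)\,d\tau$, so that $G(d)=Md$. Since $C$ is convex, {\bf A1} gives $\|G'(\tau d)-I\|\le1+f'(\tau t)<1$ for $\tau\in[0,1]$. In particular, $F'(x)$ is nonsingular. Integrating this inequality and \eqref{eq:maj} over $\tau$, we get
\[
\|M-I\|\le1+\frac{f(t)}t,\qquad\|G'(d)-M\|\le f'(t)-\frac{f(t)}t .
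\]
The first bound yields $\|M^{-1}\|\le-t/f(t)$. From $G'(d)s=-Md$ we have $M(d+s)=(M-G'(d))s$. Hence
\[
\|d+s\|\le-\frac t{f(t)}\Big(f'(t)-\frac{f(t)}t\Big)\|s\|=q(t)\|s\|.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:conv}
Assume {\bf A1} and $\|x_0-x_*\|\le t_0<\nu$. Then the damped Newton-CondG method is well defined, it can stop only at $x_*$, and its iterates satisfy
\[
x_k\in C,\qquad\|x_k-x_*\|\le t_k,\qquad\|x_{k+1}-x_*\|\le\sqrt{1-\alpha_k}\,\|x_k-x_*\|.
\]
Thus $x_k\to x_*$, and the convergence is Q-superlinear if $\theta_k\to0$.
\end{theorem}
\begin{proof}
Suppose that $x_k\in C$ and that $d=x_k-x_*$ satisfies $0<\|d\|\le t_k$. By Lemma~\ref{l:key}, $s_k$ exists and $\|d+s_k\|\le Q(t_k)\|s_k\|$. In particular $s_k\ne0$, so $F(x_k)\neq0$. Using \eqref{eq:condg} and the identity
\[
\|d+\alpha s\|^2=(1-\alpha)\|d\|^2+\alpha\|d+s\|^2-\alpha(1-\alpha)\|s\|^2,
\]
we find
\[
\|x_{k+1}-x_*\|^2\le(1-\alpha_k)\|d\|^2+\alpha_k\big[Q(t_k)^2-1+(1+2\theta_k)\alpha_k\big]\|s_k\|^2 .
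\]
The bracket vanishes by \eqref{eq:tk}. The inequalities follow by induction, and the last assertions follow from Corollary~\ref{cr:tk}(a) and Proposition~\ref{pr:q}.
\end{proof}

\section{The complexity of the problem}\label{sec:comp}

In this section we show that no feasible method is efficient beyond the radius $\nu$, and we find the exact exponential cost of starting there.

\begin{definition}
A \emph{method} knows $C$, $x_0$ and the class of problems to be solved. It chooses points $z_1=x_0,z_2,\dots$ and learns $F(z_i)$ and $F'(z_i)$. Each point is a measurable function of the earlier answers and of a random seed. The method is \emph{feasible} if all its points lie in $C$. It \emph{reaches accuracy $\varepsilon$ with $N$ evaluations} if, on every problem of the class, $\min_{i\le N}\|z_i-x_*\|\le\varepsilon$ with probability at least $1/2$.
\end{definition}

A method that succeeds in this sense can return its point of least residual, for which $\|F(z_i)\|\le(1+o(1))\|F'(x_*)\|\varepsilon$. All our upper bounds are attained by deterministic methods. All our lower bounds remain valid if an evaluation reveals the germ of $F$ at $z_i$, and hence every derivative that exists there.

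Consider the class of problems in which $F$ is $C^1$ on $\R^n$, $x_0\in C\cap B(x_*,r)$, and \eqref{eq:maj} holds for all $d\in B(0,R)$. Let $N_n(r,\varepsilon)$ be the least number of evaluations with which a feasible method reaches accuracy $\varepsilon$ on this class. We begin with the standard hiding argument.

\begin{lemma}\label{l:hide}
Fix $C$, $x_0$ and a method whose points lie in a set $X$. Let $u$ be a random parameter, and let $F_0$, $F_u$ be maps and $Z_u$ be sets such that, for every $x\in X$,
\begin{itemize}
\item[a)] $F_u=F_0$ in a neighborhood of $x$ whenever $x\notin Z_u$;
\item[b)] $\Pr(x\in Z_u)\le\pi_0$.
\end{itemize}
Then for each $N$ there is a value of $u$ such that, with probability at least $1-N\pi_0$, the first $N$ points chosen for $F_u$ lie outside $Z_u$.
\end{lemma}
\begin{proof}
Fix the seed and run the method on $F_0$. The resulting points do not depend on $u$, so they all avoid $Z_u$ with probability at least $1-N\pi_0$. In that event, by (a) and induction, the method chooses the same points for $F_u$. Now average over the seed and apply Fubini's theorem.
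\end{proof}

Write points of $\R^n$ as $(h,\xi)\in\R^{n-1}\times\R$. The following lemma says that, just beyond the radius $\nu$, one component of $G$ can be a nonzero constant on a thin slab.

\begin{lemma}\label{l:hard}
Assume that $f$ is $C^2$ on $(0,R)$, and let $\nu<b<R$. There are $\delta>0$ and a normalized $C^\infty$ map $G:\R^n\to\R^n$ that vanishes only at $0$, satisfies \eqref{eq:maj} on $B(0,R)$, and has
\begin{equation}\label{eq:flat}
G(h,\xi)=(h,\delta)\qquad\text{whenever }\|h\|>b\text{ and }|\xi|<b\delta/2 .
\end{equation}
\end{lemma}
\begin{proof}
The function $f''$ is continuous and nonnegative, and $\int_0^bf''=1+f'(b)>1$. By placing smooth bumps under the rectangles of a lower Riemann sum, we obtain a nondecreasing $C^\infty$ function $\varphi$ on $[0,\infty)$ with the following properties: $\varphi(0)=0$, $\varphi(b)=1$, the support $S$ of $\varphi'$ is a compact subset of $(0,b)$, and $\varphi'<f''$ on $S$.

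For small $\delta>0$, take $\psi\in C^\infty(\R)$ with $|\psi|\le\delta$, $|\psi'|\le1$, and $\psi(\vartheta)=\vartheta$ for $|\vartheta|\le\delta/2$. For $d=(h,\xi)$ and $t=\|d\|$, define
\[
g(d)=\varphi(t)\big(t\,\psi(\xi/t)-\delta\big),\qquad G(d)=d-g(d)e_n ,
\]
with $g(0)=0$. The function $g$ vanishes near the origin, so $G$ is smooth and normalized. On the set in \eqref{eq:flat} we have $g=\xi-\delta$, which proves \eqref{eq:flat}.

Fix a unit vector $w$ and put $\vartheta=\langle w,e_n\rangle$. With $\psi$ and $\psi'$ evaluated at $\vartheta$,
\[
\nabla g(tw)=\varphi(t)\big[\psi\,w+\psi'\,(e_n-\vartheta w)\big]+\varphi'(t)(t\psi-\delta)w .
\]
Since $\|e_n-\vartheta w\|\le1$, it follows that
\[
\Big\|\frac d{dt}\nabla g(tw)\Big\|\le\varphi'(t)+\delta\big(2\varphi'(t)+(t+1)|\varphi''(t)|\big).
\]
The right side vanishes off $S$. On $S$ it is at most $f''(t)$ when $\delta$ is small, by compactness. As $G'=I-e_n\nabla g^T$, integration along the ray gives \eqref{eq:maj}.

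Finally, a zero of $G$ has $h=0$ and $\xi=g(0,\xi)$. We have $g(0,\xi)=0$ for $|\xi|\le\min S$, and $|g(0,\xi)|\le\delta(|\xi|+1)<|\xi|$ for all other $\xi$ if $\delta$ is small. Hence $\xi=0$.
\end{proof}

We can now state and prove our main result.

\begin{theorem}\label{th:main}
Assume that $f$ is $C^2$ on $(0,R)$ and that $\nu<R$. Let $0<\varepsilon\le\nu$.
\begin{itemize}
\item[a)] If $r<\nu$, then $\sup_nN_n(r,\varepsilon)<\infty$.
\item[b)] If $r\ge\nu$, then
\[
N_n(r,\varepsilon)\ge\frac12\Big(\frac r\nu\Big)^{n-1}\quad\forall n\ge2,\qquad\lim_{n\to\infty}N_n(r,\varepsilon)^{1/n}=\frac r\nu .
\]
\item[c)] If $r\ge\nu$, $f''(\nu)>0$ and $n\ge9$, then, with $c_f$ depending only on $f$,
\[
N_n(r,\varepsilon)\le c_f\,n^{5/2}\Big(\frac r\nu\Big)^n\log\frac{n\nu}\varepsilon .
\]
\end{itemize}
The lower bound holds already for boxes $C$ centered at $x_0$ and $C^\infty$ maps $F$ whose only zero is interior to $C$.
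\end{theorem}
\begin{proof}
Item (a) is Theorem~\ref{th:conv} with $t_0=r$.

For the lower bound, fix $b\in(\nu,R)$ and take $G$ and $\delta$ from Lemma~\ref{l:hard}. Let
\[
x_0=0,\qquad C=[-r,r]^{n-1}\times[-b\delta/4,\,b\delta/4].
\]
Let $u$ be uniformly distributed in $B(0,r)\subset\R^{n-1}$, and define
\begin{equation}\label{eq:Fu}
x_*=(u,0),\qquad A_u(h,\xi)=\Big(h+\frac\xi\delta u,\ \frac\xi\delta\Big),\qquad F_u(x)=A_uG(x-x_*).
\end{equation}
The linear map $A_u$ is invertible. So $x_*$ is the only zero of $F_u$, the normalization of $F_u$ is $G$, and the problem belongs to our class. If $\|h-u\|>b$ and $|\xi|<b\delta/2$, then \eqref{eq:flat} gives
\[
F_u(h,\xi)=A_u(h-u,\delta)=(h,1)=:F_0(h,\xi),
\]
which does not depend on $u$. Hence Lemma~\ref{l:hide} applies with $X=C$, $Z_u=\{(h,\xi):\|h-u\|\le b\}$ and $\pi_0=(b/r)^{n-1}$. A point outside $Z_u$ is at distance more than $b>\varepsilon$ from $x_*$. Success with probability $1/2$ therefore requires $N(b/r)^{n-1}\ge1/2$. Letting $b\downarrow\nu$ proves the inequality in (b).

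For the upper bounds we use a theorem of Rogers \cite{Ro}: there is an absolute constant $c$ such that, for $n\ge9$ and $T>1$, a ball of radius $T$ in $\R^n$ can be covered by at most $cn^{5/2}T^n$ closed unit balls. Fix $\eta\in(0,1/2)$ and cover $B(x_0,r)$ by at most
\[
cn^{5/2}(r/\nu)^n(1-2\eta)^{-n}
\]
balls of radius $(1-2\eta)\nu$, with centers $y_j$. From each point $\CondG(y_j,x_0,\eta^2\nu^2/2)$, run the damped method with $t_0=(1-\eta)\nu$ and $\theta_k=1/2$ until $t_k\le\varepsilon$. Abandon a run if it meets a singular Jacobian.

By \eqref{eq:condg}, one of the starting points is within $t_0$ of $x_*$, and by Theorem~\ref{th:conv} its run reaches accuracy $\varepsilon$. The length of a run is bounded independently of $n$. Hence $\limsup_n N_n(r,\varepsilon)^{1/n}\le r/((1-2\eta)\nu)$, and letting $\eta\downarrow0$ completes (b). For (c), take $\eta=1/n$ and use Corollary~\ref{cr:tk}(b).
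\end{proof}

\begin{remark}
As long as a method avoids $Z_u$, all its points satisfy $\|F(z_i)\|\ge1=\|F(x_0)\|$. So the same lower bound applies to finding any feasible point with a smaller residual than $x_0$.
\end{remark}

\section{Results under H\"older-like, Smale and Lipschitz conditions}\label{sec:spec}

We first make Theorem~\ref{th:conv} explicit for the two classes treated in \cite{GM}.

\begin{theorem}\label{th:spec}
Assume one of the following.
\begin{itemize}
\item[a)] For some $K>0$ and $p\in(0,1]$, we have $\|G'(d)-G'(\tau d)\|\le K(1-\tau^p)\|d\|^p$ whenever $x_*+d\in C$ and $\tau\in[0,1]$. In this case put
\[
\nu=K^{-1/p},\qquad Q(t)=\frac{pKt^p}{p+1-Kt^p}.
\]
\item[b)] The number $\gamma:=\sup_{j\ge2}\|G^{(j)}(0)/j!\|^{1/(j-1)}$ is positive and finite, and $F$ is analytic on $B(x_*,\nu)$, where
\[
\nu=\frac{1-1/\sqrt2}\gamma,\qquad Q(t)=\frac{\gamma t}{(1-\gamma t)(1-2\gamma t)},\qquad p=1 .
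\]
\end{itemize}
If $\|x_0-x_*\|\le t_0<\nu$ and $\theta_k=Q(t_k)^2/2$, then the damped Newton-CondG method attains $\|x_k-x_*\|\le\varepsilon$ after
\[
O\Big(\log\frac\nu{\nu-t_0}+\log\log\frac\nu\varepsilon\Big)
\]
iterations.
\end{theorem}
\begin{proof}
Assumption {\bf A1} holds with $f(t)=Kt^{p+1}/(p+1)-t$ in case (a), and with $f(t)=t/(1-\gamma t)-2t$ and $R=1/\gamma$ in case (b); see \cite[Section~4]{GM}. In both cases $\nu$ is as stated, $f''(\nu)>0$, and \eqref{eq:q} gives the stated formula for $q$. This function is increasing, so $Q=q$, and it satisfies $Q(t)\le(t/\nu)^p$. By Corollary~\ref{cr:tk}(a), $t_{k+1}/\nu\le\sqrt2\,(t_k/\nu)^{1+p}$. Use Corollary~\ref{cr:tk}(b) until $(t_k/\nu)^p\le1/2$, and this recurrence afterwards.
\end{proof}

With exact projections, the radii in \cite{GM} are $[(p+1)/((2p+1)K)]^{1/p}$ in case (a) and $(5-\sqrt{17})/(4\gamma)$ in case (b). All parts of Theorem~\ref{th:main} apply to both majorant functions. In case (b), however, the lower bound concerns smooth maps with Smale's majorant function, and we do not claim it for analytic maps.

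Condition \eqref{eq:maj} controls $G'$ only along rays. The next result shows that the complexity is unchanged under the full Lipschitz condition.

\begin{theorem}\label{th:lip}
Consider the problems with $\|x_0-x_*\|<r$ for which $G'$ is $K$-Lipschitz on $\R^n$, and let $0<\varepsilon\le1/K$. If $Kr<1$, a feasible method reaches accuracy $\varepsilon$ with $O(\log\log(1/\varepsilon))$ evaluations. If $Kr\ge1$ and $n\geq9$, the least number $N$ of evaluations needed by a feasible method satisfies
\[
\tfrac12(Kr)^{n-1}\le N\le c\,n^{5/2}(Kr)^n\log\frac n{K\varepsilon}
\]
with an absolute constant $c$. A method that may leave $C$ needs at least $\frac12(Kr/\sqrt2)^{n-1}$ evaluations.
\end{theorem}
\begin{proof}
The upper bounds follow from Theorems~\ref{th:spec} and \ref{th:main}(c), after scaling to $K=1$. For the lower bounds we use the extension theorem of Wells \cite{We} (see also \cite{LG}). It states that values $g(x)$ and gradients $\Gamma(x)$ prescribed on a closed set $E\subset\R^n$ extend to a function on $\R^n$ with $K$-Lipschitz gradient if, for all $x,y\in E$,
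\[
\Big|g(y)-g(x)-\tfrac12\langle\Gamma(x)+\Gamma(y),y-x\rangle\Big|\le\frac K4\|x-y\|^2-\frac1{4K}\|\Gamma(x)-\Gamma(y)\|^2 .
\]
Prescribe $g=0$, $\Gamma=0$ at the origin, and $g=\xi-\delta$, $\Gamma=e_n$ on a closed set $E_1$ not containing the origin. The condition is trivial for two points of $E_1$. For the origin and $(h,\xi)\in E_1$, it reads
\begin{equation}\label{eq:wells}
\Big|\frac\xi2-\delta\Big|\le\frac K4(\|h\|^2+\xi^2)-\frac1{4K}.
\end{equation}

If $b>1/K$ and $\delta>0$ is small, then \eqref{eq:wells} holds on $E_1=\{\|h\|\ge b,\ |\xi|\le b\delta/2\}$. The map $G(d)=d-g(d)e_n$ is then normalized, has a $K$-Lipschitz derivative and satisfies \eqref{eq:flat}. So the argument based on \eqref{eq:Fu} gives the bound for feasible methods.

If $b>\sqrt2/K$ and $\delta$ is small, then \eqref{eq:wells} holds on all of $E_1=\{\|h\|\ge b\}$, because $|\xi|/2\le K\xi^2/4+1/(4K)$. The same argument now applies with $X=\R^n$.
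\end{proof}

\section{Results under general conditions on the derivative}\label{sec:gen}

Local convergence theorems have been proved under many variants of \eqref{eq:maj}, assumed on a ball around $x_*$ that contains $x_0$. In this section we treat such hypotheses together, and we allow methods to leave $C$. We take $R<\infty$.

\subsection{The radius of starlikeness}

\begin{definition}
A \emph{modulus} assigns a value $\omega(x,y)\in[0,\infty]$ to each pair $x,y\in B(0,R)\subset\R^m$, for every $m\ge1$, in such a way that, for some $p\in(0,1]$ and $c_\omega>0$,
\begin{itemize}
\item[{\bf m1.}] $\omega(Tx,Ty)\le\|T\|^p\omega(x,y)$ for every linear map $T:\R^m\to\R^{m'}$ with $0<\|T\|\le1$;
\item[{\bf m2.}] $\omega(x,y)\ge c_\omega\|x-y\|$ and $\omega(x,0)<\infty$.
\end{itemize}
For $0<r\le R$ and $\beta>0$, let $\cG_n(r,\beta)$ be the set of normalized maps $G:B(0,r)\subset\R^n\to\R^n$ such that
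\[
\|G'(x)-G'(y)\|\le\beta\,\omega(x,y)\qquad\forall x,y\in B(0,r).
\]
We write $\cG_n(r)=\cG_n(r,1)$.
\end{definition}

The H\"older condition corresponds to $\omega(x,y)=K\|x-y\|^p$. The center condition corresponds to $\omega(x,0)=K\|x\|^p$, and \eqref{eq:maj} corresponds to $\omega(x,\tau x)=f'(\|x\|)-f'(\tau\|x\|)$ for $\tau\in[0,1]$. In these last two examples $\omega=\infty$ on all other pairs. The last one is a modulus whenever $\inf f''>0$ and $t^{1-p}f''(t)$ is nondecreasing, as is the case for both functions in Theorem~\ref{th:spec}. The minimum of two moduli is a modulus, so conditions may be combined.

For $x=(x_1,x_2)\in\R^2$, let $x^\perp=(-x_2,x_1)$. We call a normalized planar map $G$ \emph{starlike} if
\[
D_G(x):=\det\big(G(x),\,G'(x)x^\perp\big)>0
\]
at every nonzero point of its domain. This says that the argument of $G$ has positive derivative along each circle centered at $0$. The \emph{radius of starlikeness} of $\omega$ is
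\[
r_\omega:=\sup\{r\in(0,R]:\text{ every map in }\cG_2(r)\text{ is starlike}\}.
\]
For each $r<R$, {\bf m1} and {\bf m2} provide $L>0$, independent of the dimension, such that
\begin{equation}\label{eq:L}
\omega(x,0)\le L\|x\|^p\qquad\text{for }0<\|x\|\le r .
\end{equation}
In particular, $r_\omega>0$. We shall use three operations on the classes $\cG_n$.

\begin{lemma}\label{l:ops}
The following statements hold:
\begin{itemize}
\item[a)] If $G\in\cG_n(r,\beta)$, $r<r'\le R$ and $\lambda=r/r'$, then $\lambda^{-1}G(\lambda\,\cdot)\in\cG_n(r',\lambda^p\beta)$. For $n=2$, this map is starlike if and only if $G$ is.
\item[b)] Let $U:\R^2\to\R^n$ be a linear isometry. If $G\in\cG_n(r)$, then $U^TG(U\,\cdot)\in\cG_2(r)$. If $H\in\cG_2(r)$, then the map
\[
\widehat H(d):=(I-UU^T)d+UH(U^Td)
\]
belongs to $\cG_n(r)$.
\item[c)] For $a>0$ there is $c_a>0$ with the following property. Given $G\in\cG_2(r,\beta)$, a point $\bar x$ with $a\le\|\bar x\|<r$, a vector $g$ and a matrix $P$, one can add to $G$ a $C^\infty$ map that changes $G(\bar x)$ by $g$ and $G'(\bar x)$ by $P$, so that the sum lies in $\cG_2\big(r,\beta+c_a(\|g\|+\|P\|)\big)$.
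\end{itemize}
\end{lemma}
\begin{proof}
For (a) and (b), differentiate and apply {\bf m1} with $T=\lambda I$, $T=U$ and $T=U^T$. In (a), the value of $D$ at $x$ becomes $\lambda^{-2}D_G(\lambda x)$. For (c), add $\zeta(x-\bar x)(g+P(x-\bar x))$, where $\zeta$ is a fixed smooth function that is supported in $B(0,a/2)$ and equals $1$ near $0$. This map vanishes near the origin and its second derivative is $O(\|g\|+\|P\|)$. Now use {\bf m2}.
\end{proof}

\subsection{A dichotomy for all methods}

The first lemma of this subsection turns starlikeness in the plane into an angle condition that is uniform in the dimension. The Jacobian may be singular in it.

\begin{lemma}\label{l:angle}
Let $r<r_\omega$. There is $c_0\in(0,1/2]$ such that, for all $n$, all $G\in\cG_n(r)$ and $0<\|d\|<r$, the vector $v=\adj(G'(d))G(d)$ satisfies
\[
\langle v,d\rangle\ge c_0\|v\|\|d\|>0 .
\]
\end{lemma}
\begin{proof}
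Take $L$ from \eqref{eq:L}, and $a\in(0,r)$ with $La^p\le1/8$. If $0<\|d\|\le a$, then $\det G'(d)>0$, $\|G'(d)^{-1}\|\le8/7$ and $\|G(d)-G'(d)d\|\le2L\|d\|^{1+p}$. Hence
\begin{equation}\label{eq:newton}
\|G'(d)^{-1}G(d)-d\|\le3L\|d\|^{1+p}\le\tfrac38\|d\|,
\end{equation}
and the assertion holds with $c_0=1/2$.

Now let $a\le\|d\|<r$. By the definition of $r_\omega$ and Lemma~\ref{l:ops}(a), there is $\beta>1$ such that every map in $\cG_2(r,\beta)$ is starlike. Compressing $G$ to a plane through $d$ by Lemma~\ref{l:ops}(b), we see that $G(d)\ne0$. We claim that, for some $c_0\in(0,1/2]$ depending only on $\omega$ and $r$,
\begin{equation}\label{eq:claim}
\|w\|=1,\quad G'(d)w\in\R\,G(d)\qquad\Longrightarrow\qquad|\langle w,d\rangle|\ge c_0\|d\|.
\end{equation}
Suppose that such a $w$ has the form $w=w_0+\xi d/\|d\|$ with $w_0\perp d$ and $|\xi|<c_0$. Then $\|w_0\|\ge1/2$. Let $H\in\cG_2(r)$ be the compression of $G$ to the plane spanned by $d$ and $w_0$, which we identify with $\R^2$. We have $H'(d)w\in\R H(d)$. Apply Lemma~\ref{l:ops}(c) at $d$ with
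\[
g=0,\qquad P=\frac{\xi\,H'(d)d\,w_0^T}{\|d\|\|w_0\|^2},\qquad\|P\|\le2c_0(1+Lr^p).
\]
The resulting map $H_1$ has $H_1'(d)w_0=H'(d)w\in\R H_1(d)$, so $D_{H_1}(d)=0$. But $H_1\in\cG_2(r,\beta)$ when $c_0$ is small. This contradiction proves \eqref{eq:claim}.

The matrix $M=G'(d)+(G(d)-G'(d)d)d^T/\|d\|^2$ sends $d$ to $G(d)$ and agrees with $G'(d)$ on the orthogonal complement of $d$. It is nonsingular, by \eqref{eq:claim} and $G(d)\ne0$. The formula $\det(J+yz^T)=\det J+z^T\adj(J)y$ gives $\det M=\langle v,d\rangle/\|d\|^2$. So $\langle v,d\rangle$ never vanishes, and by continuity along rays it is positive. Since $G'(d)v=\det(G'(d))G(d)$, we conclude by applying \eqref{eq:claim} to $v/\|v\|$.
\end{proof}

For the lower bound we must make a map affine near one point without spoiling its modulus. We do so with a logarithmic cutoff. Fix a smooth function $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Given a $C^1$ map $H$, a point $\bar x$ and a matrix $J$, put
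\begin{equation}\label{eq:cut}
\begin{gathered}
\ell(x)=H(\bar x)+J(x-\bar x),\qquad\chi_m(x)=\chi\Big(\frac1m\log\frac1{\|x-\bar x\|}\Big),\\
H_m=\ell+\chi_m(H-\ell).
\end{gathered}
\end{equation}
Thus $H_m=\ell$ on $B(\bar x,e^{-2m})$, and $H_m=H$ outside $B(\bar x,e^{-m})$.

\begin{lemma}\label{l:cut}
The following statements hold:
\begin{itemize}
\item[a)] $H_m'=\chi_mH'+(1-\chi_m)J+O(1/m)$ uniformly as $m\to\infty$.
\item[b)] If $H$ is $C^2$ near $\bar x$, $J=H'(\bar x)$ and $\eta>0$, then for all large $m$ and all $x,y$ in the domain of $H$,
\[
\|H_m'(x)-H_m'(y)\|\le\|H'(x)-H'(y)\|+\eta\|x-y\|.
\]
\end{itemize}
\end{lemma}
\begin{proof}
For $j=1,2$, the $j$th derivative of $\chi_m$ is $O(m^{-1}\|x-\bar x\|^{-j})$. Since $H-\ell=O(\|x-\bar x\|)$, item (a) follows.

For (b), choose $\delta>0$ such that $\|H''-H''(\bar x)\|\le\eta/3$ on $B(\bar x,2\delta)$, and let $e^{-m}<\delta$. Now $H-\ell=O(\|x-\bar x\|^2)$ and $H'-J=O(\|x-\bar x\|)$. Hence $H_m''=\chi_mH''+O(1/m)$ on that ball, and $H_m'-H'=O(e^{-m})$ everywhere.

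Let $x,y\in B(\bar x,2\delta)$, and let $\bar\chi\in[0,1]$ be the mean of $\chi_m$ on the segment joining them. Then
\begin{align*}
\|H_m'(x)-H_m'(y)-\bar\chi H''(\bar x)(x-y)\|&\le(\eta/3+O(1/m))\|x-y\|,\\
\|H'(x)-H'(y)-H''(\bar x)(x-y)\|&\le(\eta/3)\|x-y\|,
\end{align*}
and these two bounds give the assertion for large $m$. For any other pair, either both points lie outside $B(\bar x,\delta)$, where $H_m'=H'$, or $\|x-y\|\ge\delta$. In the latter case the bound $H_m'-H'=O(e^{-m})$ suffices.
\end{proof}

The next lemma shows that a Newton step orthogonal to $x_0-x_*$ reveals nothing more about the direction of $x_*$.

\begin{lemma}\label{l:lift}
Let $H$ be a normalized planar map such that
\begin{equation}\label{eq:bad}
H(x)=J(x-\bar x+s)\quad\text{on }B(\bar x,\eta),
\end{equation}
where $J$ is invertible and $\bar x$, $s$ are nonzero orthogonal vectors. For a unit vector $u\perp e_n$ in $\R^n$, let $U$ be the linear isometry with $U\bar x=-\|\bar x\|u$ and $Us=\|s\|e_n$. With $\widehat H$ as in Lemma~\ref{l:ops}(b), put
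\[
x_*=\|\bar x\|u,\qquad\widehat J=I-UU^T+UJU^T,\qquad E_u(x)=\widehat J^{-1}\widehat H(x-x_*).
\]
Then $E_u(x_*)=0$, the normalization of $E_u$ is $\widehat H$, and
\[
E_u(x)=x+\|s\|e_n\qquad\text{whenever }\langle x,u\rangle^2+\langle x,e_n\rangle^2<\eta^2 .
\]
\end{lemma}
\begin{proof}
The first two assertions hold because $\widehat H$ is normalized. In the third, $\|U^Tx\|<\eta$ and $x-x_*=x+U\bar x$. Therefore
\[
\widehat H(x-x_*)=(I-UU^T)x+UJ(U^Tx+s)=\widehat J(x+Us).\qedhere
\]
\end{proof}

\begin{theorem}\label{th:dich}
Let $\omega$ be a modulus and $0<r\le R$. Consider the problems in which $F$ is $C^1$ on $\R^n$, $x_0\in C\cap B(x_*,r)$, and the normalization of $F$, restricted to $B(0,r)$, lies in $\cG_n(r)$.
\begin{itemize}
\item[a)] If $r<r_\omega$, then a feasible method reaches accuracy $\varepsilon$ with $O(\log\log(1/\varepsilon))$ evaluations.
\item[b)] If $r>r_\omega$, then there is $c>0$ with the following property. For all $n$ and $N$ and every method, feasible or not, there is a problem on which, with probability at least $1-Ne^{-cn}$,
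\[
\|F(z_i)\|\ge\tfrac12\|F(x_0)\|\quad\text{and}\quad\|z_i-x_*\|\ge r/4,\qquad i=1,\dots,N.
\]
\end{itemize}
\end{theorem}
\begin{proof}
(a) Take $c_0$, $L$ and $a$ from Lemma~\ref{l:angle} and its proof. The vector $v(x)=\adj(F'(x))F(x)$ equals $\det(F'(x_*))\adj(G'(d))G(d)$, where $d=x-x_*$. For each sign $\sigma=\pm1$, start from $x_0$ with $t_0=r$ and, while $t_k>a$, set
\[
x_{k+1}=\CondG\Big(x_k-\sigma c_0t_k\frac{v(x_k)}{\|v(x_k)\|},\;x_k,\;\frac{c_0^2t_k^2}4\Big),\qquad t_{k+1}=\sqrt{1-c_0^2/2}\;t_k .
\]
Once $t_k\le a$, continue until $t_k\le\varepsilon$ with
\[
x_{k+1}=\CondG\big(x_k-F'(x_k)^{-1}F(x_k),\;x_k,\;L^2t_k^{2+2p}\big),\qquad t_{k+1}=4Lt_k^{1+p}.
\]
A run ends early if a step is undefined. The length of the first phase depends only on $\omega$ and $r$. The second has length $O(\log\log(1/\varepsilon))$, because $4La^p\le1/2$.

We show that the run with $\sigma=\operatorname{sign}\det F'(x_*)$ satisfies $\|x_k-x_*\|\le t_k$ and can end early only at $x_*$. Let $d=x_k-x_*$ satisfy $0<\|d\|\le t_k$ and $\|d\|<r$. In the first phase, Lemma~\ref{l:angle} and \eqref{eq:condg} give
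\[
\|x_{k+1}-x_*\|^2\le\|d\|^2-2c_0^2t_k\|d\|+\tfrac32c_0^2t_k^2 .
\]
The right side is convex in $\|d\|$ and is at most $t_{k+1}^2$ at both ends of $[0,t_k]$. In the second phase, \eqref{eq:newton} and \eqref{eq:condg} give $\|x_{k+1}-x_*\|^2\le11L^2t_k^{2+2p}\le t_{k+1}^2$. This proves (a).

(b) We first construct a map $H\in\cG_2(r)$ that satisfies \eqref{eq:bad}. For $r_1\in(r_\omega,r)$, some map in $\cG_2(r_1)$ is not starlike. By Lemma~\ref{l:ops}(a), there is a nonstarlike $G\in\cG_2(r,\beta)$ with $\beta<1$. Since $D_G(x)>0$ for small $x\neq0$, we have $D_G(\bar x)=0$ at some $\bar x\ne0$.

Thus $G(\bar x)$ and $G'(\bar x)\bar x^\perp$ lie on one line through $0$. Move them slightly along this line so that both are nonzero, and move $G'(\bar x)\bar x$ slightly off the line. This shows that $(G(\bar x),G'(\bar x))$ is a limit of pairs $(Js,J)$ with $J$ invertible and $0\ne s\perp\bar x$.

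To smooth $G$, identify $\R^2$ with $\mathbb C$ and put
\[
\widetilde G(x)=\int z^{-1}G(zx)\,k(z)\,dA(z),
\]
where $dA$ is area and $k$ is a smooth probability density with compact support in the open unit disc, close to $1$. Conjugation by a complex number preserves operator norms, so {\bf m1} gives $\widetilde G\in\cG_2(r,\beta)$. The substitution $w=zx$ shows that $\widetilde G$ is $C^\infty$ away from $0$. As the support of $k$ approaches $1$, the pair $(\widetilde G(\bar x),\widetilde G'(\bar x))$ tends to $(G(\bar x),G'(\bar x))$.

Hence Lemma~\ref{l:ops}(c) yields a map in $\cG_2(r,\beta')$, with $\beta'<1$, that is smooth near $\bar x$ and whose value and derivative at $\bar x$ form a pair $(Js,J)$ as above. By Lemma~\ref{l:cut}(b) and {\bf m2}, we can make this map affine near $\bar x$ and remain in $\cG_2(r)$. This is the required $H$. It does not depend on $n$.

Put $t=\|\bar x\|$, and decrease $\eta$ in \eqref{eq:bad} so that $\eta\le\min\{t/2,\|s\|/4,r-t\}$. Choose $t<r_2<r_3<r$ with $r_3^2-t^2\le\eta^2/2$, and a smooth function $\zeta$ that equals $1$ on $B(0,r_2)$ and vanishes outside $B(0,r_3)$. Let $F_0(h,\xi)=(h,\phi(\xi))$, where $\phi$ is smooth, $\phi\ge\|s\|/2$, and $\phi(\xi)=\|s\|+\xi$ for $|\xi|\le\eta$. With $E_u$ and $x_*=tu$ from Lemma~\ref{l:lift}, define
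\[
x_0=0,\qquad F_u(x)=F_0(x)+\zeta(x-x_*)\big(E_u(x)-F_0(x)\big).
\]
Then $F_u$ is $C^1$ on $\R^n$ and equals $E_u$ on $B(x_*,r_2)$, so its normalization lies in $\cG_n(r_2)$. Since $E_u=F_0$ on $B(0,\eta)$, we have $F_u=F_0$ outside the closed set
\[
Z_u=\{x:\|x\|\ge\eta,\ \|x-tu\|\le r_3\}.
\]
A point outside $Z_u$ has $\|F_u(x)\|\ge\|s\|/2=\|F_u(0)\|/2$ and $\|x-x_*\|\ge t/2\ge r_2/4$. A point of $Z_u$ has
\[
2t\langle x,u\rangle\ge\|x\|^2+t^2-r_3^2\ge\|x\|^2/2,
\]
so that $\langle x,u\rangle\ge c_1\|x\|>0$ with $c_1=\eta/(4t)$. Let $u$ be uniform on the unit sphere of $\R^{n-1}\times\{0\}$. By the spherical cap bound \cite[Lemma~2.2]{Ba}, $\Pr(x\in Z_u)\le e^{-(n-1)c_1^2/2}$ for every $x\in\R^n$.

Finally, replace $F_u$ and $F_0$ by $F_u(\lambda\,\cdot)$ and $F_0(\lambda\,\cdot)$, where $\lambda=r_2/r$, and let $C$ be the closed ball of radius $r$ about $0$. By Lemma~\ref{l:ops}(a), these problems belong to the class of the theorem. Lemma~\ref{l:hide} with $X=\R^n$ proves (b) with $c=c_1^2/4$.
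\end{proof}

\subsection{Explicit thresholds and the cost of feasibility}

Theorem~\ref{th:dich} reduces the search for the threshold to a problem in the plane, which we now solve for the standard conditions.

\begin{corollary}
Suppose that $R$ exceeds the value stated in each case. Then:
\begin{itemize}
\item[a)] $r_\omega=\nu$ for condition \eqref{eq:maj} with either majorant function of Theorem~\ref{th:spec};
\item[b)] $r_\omega=1/K$ for the Lipschitz condition;
\item[c)] $Kr_\omega^p=(p+1)/\sqrt{(p+1)^2+1}$ for the center condition $\|G'(x)-I\|\le K\|x\|^p$. In particular, $r_\omega=2/(\sqrt5K)$ when $p=1$.
\end{itemize}
\end{corollary}
\begin{proof}
(a), (b) For $0<\|x\|<\nu$ we have $D_G(x)=\det G'(x)\,\langle G'(x)^{-1}G(x),x\rangle$. The first factor is positive because $\|G'(x)-I\|<1$. The second is positive by Lemma~\ref{l:key}, since $q<1$. Conversely, for each $b\in(\nu,R)$, the planar maps in Lemma~\ref{l:hard} and Theorem~\ref{th:lip} have $D_G(h,0)=0$ for all $h>b$.

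(c) Let $A=K\|x\|^p<1$. Then $\|G(x)-x\|\le A\|x\|/(p+1)$. So the angle between $G(x)$ and $x$ is at most $\arcsin(A/(p+1))$, and the angle between $G'(x)x^\perp$ and $x^\perp$ is at most $\arcsin A$. These bounds add up to less than $\pi/2$ exactly when $A<A_*:=(p+1)/\sqrt{(p+1)^2+1}$, and in that case $D_G(x)>0$.

Conversely, let $K\|\bar x\|^p>A_*$, and choose $K'<K$ with $K'\|\bar x\|^p=A_*$. Put $H(x)=x+K'\|x\|^{p+1}w/(p+1)$, where the unit vector $w$ is chosen so that $H(\bar x)$ is turned counterclockwise from $\bar x$ by $\arcsin(A_*/(p+1))$. Choose $J$ with $\|J-I\|=A_*$ that turns $\bar x^\perp$ clockwise by $\arcsin A_*$. The map $H_m$ in \eqref{eq:cut} then has $D_{H_m}(\bar x)=0$. Since $\|H'(x)-I\|=K'\|x\|^p$, Lemma~\ref{l:cut}(a) shows that $H_m$ satisfies the center condition with constant $K$ for large $m$.
\end{proof}

In (c) the threshold lies strictly inside the ball on which the Jacobian is invertible. So the exponential cost does not require a singular Jacobian. Our last result shows that, for feasible methods, it occurs even when $F$ is well conditioned everywhere and $C$ is a cube.

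\begin{theorem}\label{th:price}
For $\Lambda\in(0,1)$ and $K,r>0$, consider the problems with $\|x_0-x_*\|<r$ and
\[
\|G'(x)-I\|\le\Lambda,\qquad\|G'(x)-G'(y)\|\le K\|x-y\|\qquad\forall x,y\in\R^n .
\]
\begin{itemize}
\item[a)] A damped Newton method that ignores $C$ reaches accuracy $\varepsilon$ with $O(\log\log(1/\varepsilon))$ evaluations.
\item[b)] If $\Lambda<1/\sqrt2$, so does a feasible method.
\item[c)] If $\Lambda>1/\sqrt2$ and $r>1$, there are $K,c>0$ with the following property. For all large $n$, all $N$ and every feasible method, there is a problem on which, with probability at least $1-Ne^{-cn}$, we have $\|F(z_i)\|\ge\frac12\|F(x_0)\|$ for all $i\le N$.
\end{itemize}
In (c), $C$ is a cube centered at $x_0$ with $x_*$ in its interior, and $F$ is a $C^\infty$ diffeomorphism of $\R^n$ whose Jacobians have all their singular values in $[1-\Lambda,\sqrt2(1+\Lambda)]$.
\end{theorem}
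\begin{proof}
(a) We have $(1-\Lambda)\|d\|\le\|G(d)\|\le2\|d\|$, and the Newton step $s$ at $d$ satisfies, for $\alpha\in[0,1]$,
\[
\|G(d+\alpha s)\|\le(1-\alpha)\|G(d)\|+\frac{K\alpha^2\|G(d)\|^2}{2(1-\Lambda)^2}.
\]
With $\alpha=\min\{1,(1-\Lambda)^2/(2Kr)\}$, each step multiplies $\|G\|$ by at most $1-\alpha/2$. After a number of steps depending only on $\Lambda$, $K$ and $r$, we have $K\|d\|\le1/8$. From there \eqref{eq:newton} holds with $L=K$ and $p=1$, and full steps converge quadratically.

(b) The vector $G(d)$ makes an angle at most $\arcsin\Lambda$ with each of $d$ and $G'(d)^{-1}G(d)$, and $\det G'(d)>0$. So the conclusion of Lemma~\ref{l:angle} holds with $c_0=\min\{1/2,1-2\Lambda^2\}$, and the method of Theorem~\ref{th:dich}(a) applies.

(c) Let $\varphi\in C^\infty(\R)$ be $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $0\le\varphi'<\sqrt2\Lambda$. In the plane, put
\[
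H(x)=x+\frac{\varphi(x_1)}2\begin{pmatrix}-1\\1\end{pmatrix},\qquad J=\frac12\begin{pmatrix}1&1\\-1&1\end{pmatrix},\qquad\bar x=e_1,\qquad s=e_2 .
\]
Then $H(\bar x)=Js$, $\max\|H'-I\|<\Lambda$ and $\|J-I\|=1/\sqrt2<\Lambda$. By Lemma~\ref{l:cut}(a), we can fix $m$ so that $\|H_m'-I\|\le\Lambda$ on $\R^2$. The map $H_m$ is smooth and normalized, its second derivative is bounded by some $K$, and it satisfies \eqref{eq:bad} with $\eta=e^{-2m}<1$.

Apply Lemma~\ref{l:lift} to $H_m$ and put $F_u=E_u$. Its normalization satisfies the two inequalities of the theorem. In particular it differs from the identity by a contraction, so $F_u$ is a diffeomorphism. The singular values of $\widehat J^{-1}$ lie in $[1,\sqrt2]$, which gives the stated bounds for $F_u'$. Take
\[
x_0=0,\qquad C=\Big[-\frac2{\sqrt n},\frac2{\sqrt n}\Big]^n,\qquad u\text{ uniform in }\Big\{\frac{\pm1}{\sqrt{n-1}}\Big\}^{n-1}\times\{0\}.
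\]
Then $x_*=u$ is interior to $C$. Let $n\ge16/\eta^2$, so that $|\langle x,e_n\rangle|\le\eta/2$ on $C$, and put $Z_u=\{x:|\langle x,u\rangle|\ge\eta/2\}$. Near each point $x\in C\setminus Z_u$, the map $F_u$ agrees with $F_0(x)=x+e_n$, and $\|F_0(x)\|\ge1/2=\|F_u(0)\|/2$. Since $\|x\|\le2$ on $C$, Hoeffding's inequality gives $\Pr(x\in Z_u)\le2e^{-\eta^2(n-1)/32}$. Lemma~\ref{l:hide} with $X=C$ completes the proof.
\end{proof}

For $\Lambda=3/4$, the Jacobians in (c) have condition number at most $7\sqrt2<10$.

\section*{Conclusion}

Under a majorant condition, feasible methods can solve \eqref{eq:p} at a dimension-free cost when the initial distance $r$ is below $\nu$, and need $(r/\nu)^{n+o(n)}$ evaluations when it is above. A damped Newton conditional gradient method, restarted when necessary, achieves both bounds. For a general local condition on the Jacobian, the threshold for all methods is the radius of starlikeness, and steps along the Newton line already reach it.

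Two cases are not settled here. If the Lipschitz condition holds on all of $\R^n$ and infeasible points may be evaluated, Theorem~\ref{th:lip} places the threshold only between $1/K$ and $\sqrt2/K$. For analytic maps our hiding constructions are unavailable, and it would be interesting to know whether polynomially many evaluations suffice beyond the radius $(1-1/\sqrt2)/\gamma$.

\end{document}
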